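# Optimal non-ergodic rates of an inertial accelerated primal-dual algorithm with a dual term of unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_x\max_y f(x)+\langle Kx,y\rangle-g_1(y)-g_2(y)$, where $g_1$ is strongly convex and $g_2$ is accessed through its (sub)gradients. He, Huang and Fang obtained a non-ergodic $\mathcal O(1/k^2)$ rate with parameters that depend on a Lipschitz constant of $\nabla g_2$. We ask how smooth $g_2$ must be, and how much of this smoothness must be known. Their algorithm, run with no information on $g_2$, keeps its rate whenever $\nabla g_2$ is Hölder continuous with exponent $\nu>1/5$. For $\nu<1/5$ the rate fails, even on a scalar problem. We then give explicit inertial coefficients, fixed in advance and independent of $g_2$, that attain the optimal rate simultaneously for all exponents $\nu\in[0,1)$, all Hölder constants and all levels of gradient noise. For any other sublinear modulus of continuity, including that of a Lipschitz gradient on a bounded domain, the same coefficients are optimal up to a factor $\mathcal O((\log\log(1/\varepsilon))^2)$ in the iteration count. No line search, function value or adaptive step is used.

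**Keywords:** Inertial accelerated primal-dual algorithm; Saddle point problem; Hölder continuous gradient; Universal method; Lower complexity bound

## 1. Introduction

We study the saddle point problem
$$
\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=f(x)+\langle Kx,y\rangle-g(y),\qquad f=f_1+f_2,\quad g=g_1+g_2. \tag{1.1}
$$
All four functions are convex, and $g_1$ is $\mu$-strongly convex. The terms $f_2,g_2$ are linearized, while $f_1,g_1$ are handled through
$$\mathbf{Prox}_{\alpha,h}(z)=\arg\min_w\Big\{h(w)+\frac1{2\alpha}\|w-z\|^2\Big\}.$$

Chambolle and Pock [1] showed that strong convexity on one side yields an ergodic $\mathcal O(1/k^2)$ rate. Chen, Lan and Ouyang [2] accelerated a smooth primal term. He, Huang and Fang [3] combined the schemes of Beck–Teboulle [4] and Tseng [5] and proved a non-ergodic $\mathcal O(1/k^2)$ rate for (1.1). They use constant steps $\alpha,\beta$, the rule
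$$
t_{k+1}=\min\Big\{\tfrac12\big(1+\sqrt{1+4t_k^2}\big),\ \sqrt{t_k^2+\mu\beta t_k}\Big\},\qquad t_1\ge1, \tag{1.2}
$$
and the conditions
$$
\alpha\beta\|K\|^2<(1-\alpha L_{f_2})\big(1-\beta L_{g_2}/t_1^2\big),\qquad \alpha L_{f_2}<1,\qquad \beta L_{g_2}<t_1^2, \tag{1.3}
$$
where $L_{f_2},L_{g_2}$ are Lipschitz constants of $\nabla f_2,\nabla g_2$. Later accelerated schemes, such as [6,7], also require the linearized term to have a Lipschitz gradient.

The constant $L_{g_2}$ enters (1.3) only through $L_{g_2}/t_1^2$. The reason is that the effective step applied to $g_2$ is $\beta/t_k^2$, which tends to zero without slowing the method. This suggests the question of this paper:

*How smooth must $g_2$ be, and what must the algorithm know about it?*

Suppose that $\nabla g_2$ is Hölder continuous with exponent $\nu\in[0,1)$ and constant $H$. For $K=0$, the optimal error after $N$ gradient calls has the classical order [8,9]
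$$
\Big(\frac{H^2}{\mu^{1+\nu}}\Big)^{\frac1{1-\nu}}N^{-p},\qquad p=\frac{1+3\nu}{1-\nu}. \tag{1.4}
$$
Universal methods dispense with $(\nu,H)$ by reacting to what they observe. They use line search [10], level sets [11], restarts [12] or adaptive steps [13,14,15].

Less is known about coefficients fixed in advance. The method of Ghadimi and Lan [16] is optimal in the nonsmooth and noise terms without knowing their size, but it uses the Lipschitz constant of the smooth part. Grimmer and Li [17] analyze unaccelerated steps that depend only on $\mu$. Vaswani et al. [18] use horizon-dependent steps to adapt to noise, and their accelerated rate needs the Lipschitz constant.

For bilinear saddle point problems, Nguyen and Gasnikov [19] recently studied sliding methods on Hölder classes with given exponents and constants. Their setting also allows a Hölder primal term, which we do not consider.

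We show that no adaptation to $g_2$ is needed. Our method is the following form of the algorithm of [3], in which the primal step may vary and the dual gradient may contain noise $\zeta_k$.

---

**Algorithm 1.** Inertial accelerated primal-dual algorithm for problem (1.1)

**Initialization:** Take $u_1=x_1=x_0\in\operatorname{dom}f$ and $v_1=v_0=y_1=y_0\in\operatorname{dom}g$. Fix $\beta>0$, $\alpha_k>0$ and $t_k\ge1$.

**For** $k=1,2,\dots$, compute
$$
(\bar x_k,\bar y_k)=(x_k,y_k)+\frac{t_k-1}{t_{k+1}}\big[(x_k,y_k)-(x_{k-1},y_{k-1})\big],\qquad
\bar v_k=v_k+\frac{\alpha_kt_k}{\alpha_{k+1}t_{k+1}}(v_k-v_{k-1}).
$$
Put $d_k=\nabla f_2(\bar x_k)+K^T\bar v_k$ and use either primal update.

**Option 1:** $\ x_{k+1}=\mathbf{Prox}_{\alpha_{k+1},f_1}(\bar x_k-\alpha_{k+1}d_k)$, $\quad u_{k+1}=x_k+t_{k+1}(x_{k+1}-x_k)$.

**Option 2:** $\ u_{k+1}=\mathbf{Prox}_{\alpha_{k+1}t_{k+1},f_1}(u_k-\alpha_{k+1}t_{k+1}d_k)$, $\quad x_{k+1}=x_k+(u_{k+1}-x_k)/t_{k+1}$.

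Obtain $G_k=\widetilde\nabla g_2(\bar y_k)+\zeta_k$, where $\widetilde\nabla g_2$ is a measurable selection of $\partial g_2$, and set
$$
v_{k+1}=\mathbf{Prox}_{\beta/t_{k+1},\,g_1}\Big(v_k-\frac{\beta}{t_{k+1}}(G_k-Ku_{k+1})\Big),\qquad y_{k+1}=y_k+\frac{v_{k+1}-y_k}{t_{k+1}}.
$$

---

With $\alpha_k\equiv\alpha$, $\zeta_k\equiv0$ and (1.2), this is exactly the algorithm of [3]. With $K=0$, its dual part is a fixed-coefficient method for minimizing $g_1+g_2$. To our knowledge, Theorem 2 below is new even in that case.

Call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is concave and nondecreasing. We allow $\omega(0)>0$.

**Assumption 1.** The functions $f_1,g_1$ are proper, closed and convex, and $g_1$ is $\mu$-strongly convex with $\mu>0$. The function $f_2$ is convex with an $L_{f_2}$-Lipschitz gradient. Problem (1.1) has a saddle point $(x^*,y^*)$. The function $g_2:\mathbb R^m\to\mathbb R$ is convex, and for some modulus $\omega$,
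$$
\|G-G'\|\le\omega(\|z-z'\|)\qquad\text{for all }z,z'\in\operatorname{dom}g,\ G\in\partial g_2(z),\ G'\in\partial g_2(z').
$$

If $\operatorname{dom}g$ is bounded, every finite convex $g_2$ has a bounded modulus. The algorithm never uses $\omega$.

Section 2 collects three lemmas. Section 3 treats the parameters of [3] (Theorem 1) and then the new coefficients (Theorem 2). Section 4 constructs the examples that establish sharpness (Theorems 3 and 4). Section 5 concludes.

## 2. Preliminaries

For $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$, write
$$
\Delta_k(x,y)=\mathcal L(x_k,y)-\mathcal L(x,y_k).
$$
Strong convexity gives $\Delta_k(x^*,y^*)\ge\frac\mu2\|y_k-y^*\|^2\ge0$.

The roughness of $g_2$ will be measured by two nondecreasing functions of $\tau>0$, with values in $[0,\infty]$:
$$
M(\tau)=\sup\{r\ge0:\ r\le\omega(\tau^2r/\mu)\},\qquad \Phi(\tau)=\frac{\tau M(\tau)^2}{\mu}. \tag{2.1}
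$$
Thus $M(\tau)$ is the largest gradient size that a step of length $\tau^2/\mu$ times that gradient could cancel. Direct calculation gives, for $0\le\nu<1$,
$$
\omega(s)=Hs^\nu\quad\Longrightarrow\quad\Phi(\tau)=\Big(\frac{H^2}{\mu^{1+\nu}}\Big)^{\frac1{1-\nu}}\tau^{p}, \tag{2.2}
$$
and
$$
\omega(s)=L\min\{s,D\}\quad\Longrightarrow\quad\Phi(\tau)=\begin{cases}0,&\tau^2<\mu/L,\\ \tau L^2D^2/\mu,&\tau^2\ge\mu/L.\end{cases} \tag{2.3}
$$

**Lemma 1.** *Let $y,z,z'\in\operatorname{dom}g$, $G\in\partial g_2(z)$ and $s=\|z'-z\|$. Then*
$$\langle G,z'-y\rangle\ge g_2(z')-g_2(y)-s\,\omega(s).$$

**Proof.** For $G'\in\partial g_2(z')$ we have $g_2(z')-g_2(z)\le\langle G',z'-z\rangle\le\langle G,z'-z\rangle+s\omega(s)$. Add $g_2(z)-g_2(y)\le\langle G,z-y\rangle$. ∎

By the descent lemma, the same inequality holds for $f_2$ on $\mathbb R^n$, with $L_{f_2}s^2/2$ in place of $s\omega(s)$. The next lemma bounds $s\omega(s)$ by a quadratic plus a constant. For Hölder moduli this device is due to Devolder, Glineur and Nesterov [20].

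**Lemma 2.** *(a) For all $s\ge0$ and $\tau>0$,*
$$s\,\omega(s)-\frac{\mu s^2}{\tau^2}\le\frac{\tau^2M(\tau)^2}{4\mu}=\frac{\tau\Phi(\tau)}4.$$
*(b) If $\omega(s)=\mathcal O(s^\nu)$ as $s\downarrow0$, with $0\le\nu<1$, then $M(\tau)^2=\mathcal O(\tau^{p-1})$ as $\tau\downarrow0$.*

**Proof.** (a) We may assume $M=M(\tau)<\infty$. Write $s=\tau^2r/\mu$, so that the left side equals $\frac{\tau^2}{\mu}r(\omega(s)-r)$. If $r>M$, this is negative. If $r\le M$, then $\omega(s)\le\omega(\tau^2r'/\mu)<r'$ for every $r'>M$. Hence $\omega(s)\le M$, and $r(M-r)\le M^2/4$ gives the claim.

(b) Choose $H$ with $\omega(s)\le Hs^\nu$ on $(0,1]$. Concavity gives $\omega(s)\le Hs$ for $s\ge1$. Suppose that $\tau^2H<\mu$ and $0<r\le\omega(s)$, where $s=\tau^2r/\mu$. Then $s<1$, since otherwise $r\le Hs<r$. Thus $r\le H(\tau^2r/\mu)^\nu$, so $r^2=\mathcal O(\tau^{4\nu/(1-\nu)})$. Finally, $4\nu/(1-\nu)=p-1$. ∎

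Our inertial coefficients for a horizon $N\ge11$ are
$$
t_k=\max\Big\{4,\ \frac{k^2}{N}e^{-N/k}\Big\},\qquad P_k=\prod_{j=k+1}^N\Big(1-\frac1{t_j}\Big),\qquad 1\le k\le N. \tag{2.4}
$$
Set
$$\psi(r)=\frac{r}{\log^2(e^2+r)},\qquad r\ge0.$$
The function $\psi$ increases from $0$ to $\infty$, and $\psi(r/4)\ge\psi(r)/4$.

**Lemma 3.** *The sequence $t_k$ in (2.4) is nondecreasing, $t_1=4$, and*
$$P_k\le e^{3-\psi(N/t_k)},\qquad \frac{P_k}{t_k^2}\le\frac{28}{N^2}.$$

**Proof.** The function $\vartheta(s)=Ns^{-2}e^{N/s}$ decreases on $(0,N]$ to $e/N\le1/4$, and $1/t_j=\min\{1/4,\vartheta(j)\}$. This proves the first two claims.

Choose $s\in[k,N]$ with $\vartheta(s)=1/t_k$ and put $z=N/s\ge1$. Then $N/t_k=z^2e^z$ and
$$
\sum_{j=k}^N\frac1{t_j}\ge\int_k^N\min\{\tfrac14,\vartheta\}\ge\int_s^N\vartheta=e^z-e.
$$
Therefore $P_k\le\exp(\frac14+e-e^z)\le\exp(3-e^z)$. Since $\log(e^2+z^2e^z)\ge z$, we have $\psi(N/t_k)\le e^z$, which gives the first inequality.

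For the second, put $w=e^z$ and use $z^2\le4e^{-2}w$ and $w^4e^{-w}\le256e^{-4}$:
$$
(N/t_k)^2P_k\le e^3z^4w^2e^{-w}\le16e^{-1}w^4e^{-w}\le4096e^{-5}<28.\qquad∎
$$

## 3. Convergence rate analysis

Put $a_k=\alpha_kt_k$ and $A_k=\alpha_kt_k^2$. We suppose that, for some $\eta\in(0,1)$,
$$
\Big(\sup_k\alpha_k\Big)\Big(L_{f_2}+\frac{\beta\|K\|^2}{\eta}\Big)\le1,\qquad A_{k+1}\le A_k+\mu\beta a_k. \tag{3.1}
$$
Neither condition involves $g_2$. Fix $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$. Adapting the energy of [3], define $\mathcal E_k=I_k^1+I_k^2+I_k^3+I_k^4$, where
$$
\begin{aligned}
I_k^1&=A_k\Delta_k(x,y),\qquad I_k^2=\tfrac12\|u_k-x\|^2,\qquad I_k^3=\frac{A_k+\mu\beta a_k}{2\beta}\|v_k-y\|^2,\\
I_k^4&=-a_k\langle K(u_k-x),v_k-v_{k-1}\rangle+\frac{\eta A_k}{2\beta}\|v_k-v_{k-1}\|^2 .
\end{aligned}
$$

In the following estimates, $t,a,A$ stand for $t_{k+1},a_{k+1},A_{k+1}$. Under either option,
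$$
(\bar x_k,\bar y_k)=\big(1-\tfrac1t\big)(x_k,y_k)+\tfrac1t(u_k,v_k),\qquad
(x_{k+1},y_{k+1})=\big(1-\tfrac1t\big)(x_k,y_k)+\tfrac1t(u_{k+1},v_{k+1}). \tag{3.2}
$$
In particular, $x_k\in\operatorname{dom}f$ and $y_k,\bar y_k\in\operatorname{dom}g$. Moreover,
$$
x_{k+1}-\bar x_k=\frac{u_{k+1}-u_k}{t},\qquad s_k:=\|y_{k+1}-\bar y_k\|=\frac{\|v_{k+1}-v_k\|}{t},
$$
and
$$
a(u_{k+1}-x)=(A-a)(x_{k+1}-x_k)+a(x_{k+1}-x), \tag{3.3}
$$
with the same identity for the dual variables. Write
$$
[f]=Af(x_{k+1})-(A-a)f(x_k)-af(x),\qquad [g]=Ag(y_{k+1})-(A-a)g(y_k)-ag(y),
$$
and define $[f_i]$ and $[g_i]$ in the same way.

**Estimate $I^1_{k+1}-I^1_k$.** By (3.2),
$$
I^1_{k+1}-I^1_k=(A-a-A_k)\Delta_k(x,y)+[f]+[g]+a\langle Ku_{k+1},y\rangle-a\langle Kx,v_{k+1}\rangle. \tag{3.4}
$$

**Estimate $I^2_{k+1}-I^2_k$.** We have $u_{k+1}-u_k=-a(\xi+d_k)$, where $\xi\in\partial f_1(x_{k+1})$ under Option 1 and $\xi\in\partial f_1(u_{k+1})$ under Option 2. In both cases
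$$a\langle\xi,u_{k+1}-x\rangle\ge[f_1].$$
Under Option 1 this follows from (3.3). Under Option 2 it follows from the subgradient inequality and $af_1(u_{k+1})\ge Af_1(x_{k+1})-(A-a)f_1(x_k)$.

Next, (3.3) and the smooth version of Lemma 1 give
$$a\langle\nabla f_2(\bar x_k),u_{k+1}-x\rangle\ge[f_2]-\frac{\alpha_{k+1}L_{f_2}}2\|u_{k+1}-u_k\|^2.$$
Since $I^2_{k+1}-I^2_k=\langle u_{k+1}-u_k,u_{k+1}-x\rangle-\frac12\|u_{k+1}-u_k\|^2$, we obtain
$$
I^2_{k+1}-I^2_k\le-[f]-a\langle K(u_{k+1}-x),\bar v_k\rangle-\frac{1-\alpha_{k+1}L_{f_2}}2\|u_{k+1}-u_k\|^2. \tag{3.5}
$$

**Estimate $I^3_{k+1}-I^3_k$.** For some $\chi\in\partial g_1(v_{k+1})$ we have $\frac A\beta(v_{k+1}-v_k)=-a(\chi+G_k-Ku_{k+1})$. Strong convexity of $g_1$, Lemma 1, (3.2) and (3.3) give
$$
a\langle\chi,v_{k+1}-y\rangle\ge[g_1]+\frac{\mu a}2\|v_{k+1}-y\|^2,\qquad
a\langle\widetilde\nabla g_2(\bar y_k),v_{k+1}-y\rangle\ge[g_2]-As_k\omega(s_k).
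$$
By (3.1), $I_k^3\ge\frac A{2\beta}\|v_k-y\|^2$. Hence
$$
\begin{aligned}
I^3_{k+1}-I^3_k&\le\frac{\mu a}2\|v_{k+1}-y\|^2+\frac A\beta\langle v_{k+1}-v_k,v_{k+1}-y\rangle-\frac{At^2s_k^2}{2\beta}\\
&\le-[g]+a\langle Ku_{k+1}-\zeta_k,v_{k+1}-y\rangle+As_k\omega(s_k)-\frac{At^2s_k^2}{2\beta}.
\end{aligned} \tag{3.6}
$$

**Estimate $I^4_{k+1}-I^4_k$.** Since $a_k^2=\alpha_kA_k$, Young's inequality gives, for every $w$,
$$
a_k|\langle Kw,v_k-v_{k-1}\rangle|\le\frac{\alpha_k\beta\|K\|^2}{2\eta}\|w\|^2+\frac{\eta A_k}{2\beta}\|v_k-v_{k-1}\|^2. \tag{3.7}
$$
Use $a(v_{k+1}-\bar v_k)=a(v_{k+1}-v_k)-a_k(v_k-v_{k-1})$, and then (3.7) with $w=u_{k+1}-u_k$. This yields
$$
I^4_{k+1}-I^4_k\le-a\langle K(u_{k+1}-x),v_{k+1}-\bar v_k\rangle+\frac{\alpha_k\beta\|K\|^2}{2\eta}\|u_{k+1}-u_k\|^2+\frac{\eta At^2s_k^2}{2\beta}. \tag{3.8}
$$

**Lemma 4.** *Under Assumption 1 and (3.1), we have $\mathcal E_k\ge A_k\Delta_k(x,y)$ and*
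$$
\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k\le{}&(A_{k+1}-a_{k+1}-A_k)\Delta_k(x,y)-a_{k+1}\langle\zeta_k,v_{k+1}-y\rangle\\
&+A_{k+1}\Big(s_k\omega(s_k)-\frac{(1-\eta)t_{k+1}^2}{2\beta}s_k^2\Big).
\end{aligned}
$$

**Proof.** Taking $w=u_k-x$ in (3.7) and using (3.1) gives $I_k^2+I_k^4\ge0$, which proves the first claim. For the second, add (3.4), (3.5), (3.6) and (3.8). The inner products containing $K$ cancel. The coefficient of $\|u_{k+1}-u_k\|^2$ is nonpositive by (3.1). ∎

We first run the algorithm of [3] with the parameters it would use if $g_2$ were absent.

**Theorem 1.** *Let Assumption 1 hold with $\omega(s)=\mathcal O(s^\nu)$ as $s\downarrow0$, where $0\le\nu\le1$. Run Algorithm 1 with $\zeta_k\equiv0$, $\alpha_k\equiv\alpha$, the rule (1.2), and*
$$\alpha\big(L_{f_2}+\beta\|K\|^2\big)<1.$$
*Then, under either option,*
$$
\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)=
\begin{cases}
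\mathcal O(k^{-2}),&\nu>1/5,\\
\mathcal O(k^{-2}\log k),&\nu=1/5,\\
\mathcal O\big(k^{-\frac{1+3\nu}{1-\nu}}\big),&\nu<1/5.
\end{cases}
$$

**Proof.** The hypothesis for $\nu=1$ implies the one for $\nu=1/2$, so assume $\nu<1$. The rule (1.2) gives $A_{k+1}-a_{k+1}\le A_k$ and the second condition in (3.1). The first condition holds for $\eta<1$ close to $1$.

Take $(x,y)=(x^*,y^*)$ and $c=\sqrt{2\mu\beta/(1-\eta)}$. Lemma 4 and Lemma 2(a), with $\tau=c/t_{k+1}$, give
$$
\mathcal E_{k+1}-\mathcal E_k\le\frac{\alpha c^2}{4\mu}M(c/t_{k+1})^2 .
$$
By (1.2), $t_{k+1}-t_k\ge\min\{\frac12,\frac{2\mu\beta}{4+\mu\beta}\}$, so $1/t_k=\mathcal O(1/k)$. By Lemma 2(b), the right side above is finite for all large $k$ and is $\mathcal O(k^{1-p})$. Hence $\mathcal E_k=\mathcal O(\sum_{j\le k}j^{1-p})$. Divide by $\alpha t_k^2$, and note that $p-2$ has the sign of $\nu-1/5$. ∎

**Remark 1.** For $\nu=1$, Theorem 1 shows that the $\mathcal O(1/k^2)$ gap rate of [3] survives when $L_{g_2}$ is deleted from (1.3). The hidden constant includes the effect of the first iterations and can be large. The coefficients (2.4) remove this defect, and also the logarithm at $\nu=1/5$, by forgetting early iterations almost exponentially fast.

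**Theorem 2.** *Let Assumption 1 hold. Suppose that $\mathbb E[\zeta_k\mid\zeta_1,\dots,\zeta_{k-1}]=0$ and $\mathbb E\|\zeta_k\|^2\le\sigma^2$. Fix $N\ge11$ and a positive number $\bar L\ge L_{f_2}+4\|K\|^2/\mu$. Run Algorithm 1 with (2.4) and*
$$
\beta=\frac2\mu,\qquad \alpha_k=\frac{N^2P_k}{28\,\bar L\,t_k^2}. \tag{3.9}
$$
*Then, under either option and for all $(x,y)\in\operatorname{dom}f\times\operatorname{dom}g$,*
$$
\mathbb E\,\Delta_N(x,y)\le\frac{14\bar L\|x_1-x\|^2}{N^2}+21\,e^{-\psi(N)/4}D_1(x,y)+\frac{112\,\sigma^2}{\mu N}+\mathcal R_N, \tag{3.10}
$$
*where*
$$
D_1(x,y)=\max\{\Delta_1(x,y),0\}+\frac\mu2\|y_1-y\|^2,\qquad \mathcal R_N=9\sup_{0<\tau\le1}\Phi(\tau)\,e^{-\psi(N\tau)/8}.
$$

**Proof.** We may assume $\Phi(1)<\infty$. Here $A_k=A_NP_k$ and $A_N=N^2/(28\bar L)$, so $A_{k+1}-a_{k+1}=A_k$. Lemma 3 gives $\alpha_k\le1/\bar L$. Also
$$\frac{A_{k+1}}{A_k}=1+\frac1{t_{k+1}-1}\le1+\frac2{t_k}.$$
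Thus (3.1) holds with $\eta=1/2$.

Put $\tau_k=4/t_k\in(0,1]$. Then $(1-\eta)t_k^2/(2\beta)=2\mu/\tau_k^2$. In Lemma 4, use
$$-a_{k+1}\langle\zeta_k,v_{k+1}-v_k\rangle\le A_{k+1}\|\zeta_k\|s_k.$$
Spend one half of the negative quadratic term on Lemma 2(a), and the other half on $\|\zeta\|s-\mu s^2/\tau^2\le\tau^2\|\zeta\|^2/(4\mu)$. This gives
$$
\mathcal E_{k+1}-\mathcal E_k\le a_{k+1}\Phi(\tau_{k+1})+\frac{4\alpha_{k+1}}{\mu}\|\zeta_k\|^2-a_{k+1}\langle\zeta_k,v_k-y\rangle .
$$
The iterates are square integrable, because proximal maps are nonexpansive and $\nabla f_2$ and $\omega$ grow at most linearly. Since $v_k$ depends only on $\zeta_1,\dots,\zeta_{k-1}$, the last term has mean zero.

We have $\mathcal E_1\le\frac12\|x_1-x\|^2+A_1D_1(x,y)$. Sum over $k<N$, take expectations and divide by $A_N$:
$$
\mathbb E\,\Delta_N(x,y)\le\frac{14\bar L\|x_1-x\|^2}{N^2}+P_1D_1(x,y)+\frac{4\sigma^2}\mu\sum_{k=2}^N\frac{P_k}{t_k^2}+\sum_{k=2}^N(P_k-P_{k-1})\Phi(\tau_k).
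$$
By Lemma 3, $P_1\le21e^{-\psi(N)/4}$ and $\sum_kP_k/t_k^2\le28/N$. The same lemma gives $\sqrt{P_k}\le e^{3/2}e^{-\psi(N\tau_k)/8}$, and therefore
$$
P_k-P_{k-1}\le2\sqrt{P_k}\big(\sqrt{P_k}-\sqrt{P_{k-1}}\big)\le9\,e^{-\psi(N\tau_k)/8}\big(\sqrt{P_k}-\sqrt{P_{k-1}}\big).
$$
The differences $\sqrt{P_k}-\sqrt{P_{k-1}}$ add up to at most $1$. So the last sum is at most $\mathcal R_N$. ∎

Substituting (2.2) and (2.3) into $\mathcal R_N$ gives the following bounds, both for the same coefficients.

**Corollary 1.** *(a) If $\omega(s)=Hs^\nu$ with $0\le\nu<1$, then*
$$\mathcal R_N\le C_\nu\Big(\frac{H^2}{\mu^{1+\nu}}\Big)^{\frac1{1-\nu}}N^{-p},\qquad C_\nu=9\sup_{r>0}r^pe^{-\psi(r)/8}<\infty .$$
*In particular, for $\sigma=0$ the bound (3.10) is $\mathcal O(1/N^2)$ whenever $\nu\ge1/5$.*

*(b) If $\nabla g_2$ is $L$-Lipschitz, $\operatorname{dom}g$ has diameter $D<\infty$, and $\kappa=L/\mu$, then*
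$$\mathcal R_N\le9\kappa LD^2\exp\Big(-\frac{N/\sqrt\kappa}{8\log^2(e^2+N/\sqrt\kappa)}\Big).$$

**Remark 2.** The parameters (2.4) and (3.9) do not depend on $\nu,H,L,D$ or $\sigma$. Terms of the order of the first and third terms in (3.10) are known to be unavoidable [8,21]. For $\sigma=0$, one may maximize (3.10) over a bounded set to estimate the partial primal-dual gap of [1,3]. If no horizon is given, one can run the method for $N=16,32,\dots$ and report the last completed run. This costs a factor of at most $4$ in the iteration count.

**Remark 3.** Theorem 2 is informative when $\Phi(1)<\infty$, for instance when $\omega$ is sublinear, that is, $\omega(s)=o(s)$ as $s\to\infty$. Fixed coefficients need some restriction of this kind.

Take $K=0$, $g_1=\mu y^2/2$ and $g_2=\lambda y^2/2-y$ on $\mathbb R$. Suppose that the $N$ query points and the output are fixed linear combinations of earlier gradients. The relative error of the output is then a polynomial $Q(\lambda)$ of degree at most $N$ with $Q(-\mu)=1$.

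Assume $|Q|\le1$ on $[0,4\mu N^2]$. The maximum $S\ge1$ of $|Q|$ on $[-\mu,4\mu N^2]$ is attained in $[-\mu,0]$, and Markov's polynomial inequality gives $|Q'|\le S/(2\mu)$. Hence $|Q(0)|\ge1/2$. So a method that never increases the error on these quadratics can at best halve it when $g_2$ is linear.

## 4. Worst-case examples

We test the preceding bounds on two explicit families. The first applies to every deterministic method. The second concerns the algorithm of [3] on a single scalar problem.

### 4.1. A lower bound for every modulus

The construction is a smoothed maximum function combined with a resisting oracle, in the tradition of [8,22]. When $K=0$ and $f=0$, the gap at the saddle point is $g(y)-\min g$.

**Theorem 3.** *Let $\omega$ be a modulus with $\Phi(1)<\infty$, and let $N\ge1$ and $0<\tau\le1$. Consider any deterministic method, possibly adaptive and informed of $\omega$, that evaluates $(g_2,\nabla g_2)$ at $N$ points and returns $\hat y$. There is an instance of Assumption 1 with $K=0$, $f=0$ and $g_1=\frac\mu2\|\cdot\|^2$ such that*
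$$
g(\hat y)-\min g\ge\tfrac19\,\Phi(\tau)\,e^{-4N\tau}.
$$
*For $y_1=0$, this instance has $D_1(x^*,y^*)\le\Phi(1)$.*

**Proof.** Let $M=M(\tau)$. If $M=0$, take $g_2=0$. Otherwise (2.1) and monotonicity give $\omega(\tau^2M/\mu)\ge M$, and concavity gives
$$
\omega(s)\ge\min\{\mu s/\tau^2,\ M\}. \tag{4.1}
$$
Put $b=M/\sqrt2$, $r=\lceil1/\tau\rceil\le2/\tau$ and $d=N+r$. On $\mathbb R^d$ define $(Bz)_i=z_i-z_{i+1}$, with $z_{d+1}=0$, and
$$
Z=\{z:\ b=z_1\ge z_2\ge\dots\ge z_d\ge0\},\qquad h(w)=\max_{z\in Z}\Big\{-\langle Bz,w\rangle-\frac{2\tau^2}\mu\|z\|^2\Big\}.
$$

*Regularity.* The maximizer $z(w)$ is the projection of $-\frac\mu{4\tau^2}B^Tw$ onto $Z$, and $\nabla h(w)=-Bz(w)$. Since $\|B\|\le2$, the gradient is $\mu/\tau^2$-Lipschitz. The vectors $Bz$ are nonnegative with coordinate sum $b$, so two gradients differ by at most $\sqrt2b=M$. By (4.1), $h$ has modulus $\omega$.

*Support.* Suppose $w_i=0$ for $i>j$. Then $(B^Tw)_i=0$ for $i>j+1$. Setting $z_i=0$ for $i>j+1$ preserves membership in $Z$ and does not decrease the maximand. By uniqueness of $z(w)$, the gradient $\nabla h(w)$ is supported on the first $j+1$ coordinates.

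*Minimizer.* Let $\sinh(\lambda/2)=\tau$, so that $\frac32\tau\le\lambda\le2\tau$. Define
$$z_i^*=b\,\frac{\sinh((d+1-i)\lambda)}{\sinh(d\lambda)},\qquad w^*=\frac{Bz^*}\mu.$$
Then $z^*\in Z$ and $z^*_{i-1}-2z^*_i+z^*_{i+1}=4\tau^2z_i^*$ for $2\le i\le d$. So $-\frac\mu{4\tau^2}B^Tw^*$ agrees with $z^*$ except in the first coordinate, which is constant on $Z$. Hence $z(w^*)=z^*$ and $\nabla h(w^*)=-\mu w^*$. Thus $w^*$ minimizes $h+\frac\mu2\|\cdot\|^2$. Moreover,
$$
\mu\sum_{i>N}w_i^*=z^*_{N+1}\ge b\,(1-e^{-2r\lambda})e^{-N\lambda}\ge b\,(1-e^{-3})e^{-2N\tau}. \tag{4.2}
$$

*Resisting oracle.* Take $m=d+N+1$ and $g_2(y)=h(U^Ty)$, where $U$ has orthonormal columns $U_1,\dots,U_d$. For $i\le N$, choose $U_i$ on receiving the $i$-th query, orthogonal to the earlier columns and to the first $i$ queries. At the end, choose the remaining columns orthogonal to the earlier ones, to all queries and to $\hat y$. By the support property, the $i$-th answer depends only on $U_1,\dots,U_i$, so this construction is consistent.

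Now $y^*=Uw^*$, and $U_i^T\hat y=0$ for $i>N$. Strong convexity, the Cauchy–Schwarz inequality and (4.2) give
$$
g(\hat y)-\min g\ge\frac\mu2\sum_{i>N}(w_i^*)^2\ge\frac{(z^*_{N+1})^2}{2\mu r}\ge\frac{(1-e^{-3})^2}{8}\cdot\frac{\tau M^2}\mu e^{-4N\tau}\ge\frac19\Phi(\tau)e^{-4N\tau}.
$$
Finally, $\|\nabla g(0)\|\le b$ implies $D_1(x^*,y^*)\le b^2/\mu\le\Phi(1)$. ∎

For $\omega(s)=Hs^\nu$, the choice $\tau=1/N$ recovers (1.4). Thus Corollary 1(a) is optimal in $H$, $\mu$ and $N$, and a worst-case rate $\mathcal O(1/N^2)$ is possible exactly when $\nu\ge1/5$. For a general modulus we obtain the following comparison.

**Corollary 2.** *Let $0<\varepsilon\le\Phi(1)<\infty$. Suppose that some deterministic method guarantees error $\varepsilon$ with $N_0\ge1$ calls on all instances of the kind described in Theorem 3. Then $\mathcal R_N\le81\varepsilon$ whenever*
$$N\ge C\,N_0\log^2\big(2+\log(\Phi(1)/\varepsilon)\big),$$
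*where $C$ is an absolute constant.*

**Proof.** Theorem 3 gives $\Phi(\tau)e^{-4N_0\tau}\le9\varepsilon$ for all $\tau\in(0,1]$. Define $r_0$ by $\psi(r_0)=8\log(\Phi(1)/\varepsilon)$, and suppose $N\ge32N_0\log^2(e^2+r_0)$.

If $N\tau\ge r_0$, then $\Phi(\tau)e^{-\psi(N\tau)/8}\le\varepsilon$. If $N\tau<r_0$, then $\psi(N\tau)/8\ge4N_0\tau$, so the same quantity is at most $9\varepsilon$. It remains to note that $\log(e^2+r)/\log(2+\psi(r))$ is bounded for $r\ge0$. ∎

On these instances, with $y_1=0$, the second term of (3.10) is at most $\frac73\mathcal R_N$. The comparison therefore covers the whole error.

### 4.2. A scalar problem below the threshold

The dimension in Theorem 3 grows with $N$. This leaves open whether the algorithm of [3] might be $\mathcal O(1/k^2)$ on each fixed problem. It is not. In the next example the dual iterates oscillate, and a primal constraint turns the oscillation into a bias.

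**Theorem 4.** *Let $0<\nu<1/5$, $\gamma=2\nu/(1-\nu)$ and $q=2+1/\gamma$. Take $n=m=1$, $K=1$, $f_2=0$, $g_1(y)=y^2/2$, and*
$$f_1(x)=4x^q/q\ \text{ for }x\ge0,\qquad f_1(x)=+\infty\ \text{ for }x<0.$$
*Use Option 2 with $\zeta_k\equiv0$, $\alpha_k\equiv1/4$, $\beta=2$ and (1.2). For every sufficiently large $t_1$, there are a convex $g_2$ with $\nu$-Hölder derivative, an initial point and $c>0$ such that*
$$\mathcal L(x_k,y^*)-\mathcal L(x^*,y_k)\ge c\,k^{-\frac{1+3\nu}{1-\nu}}\qquad\text{for all }k\ge3 .$$

**Proof.** Since $\mu\beta=2$, the rule (1.2) reads $t_{k+1}^2-t_{k+1}=t_k^2$. Thus $t_k\asymp k$, and the ratios $t_{k\pm1}/t_k$ are smooth functions of $1/t_k$ with value $1$ at $0$.

We prescribe the trajectory first and then construct $g_2$. Let $x_1=0$ and
$$
y_1=5\,t_1^{-2-\gamma},\qquad y_k=(-1)^{k+1}t_k^{-2-\gamma}\quad(k\ge2).
$$
These values determine $v_k$, $\bar y_k$ and $\bar v_k$. The primal update determines $u_{k+1}\ge0$ through
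$$
u_{k+1}+t_{k+1}u_{k+1}^{q-1}=\max\{u_k-t_{k+1}\bar v_k/4,\ 0\}. \tag{4.3}
$$
The dual update reproduces the prescribed values exactly when $g_2'(\bar y_k)=G_k$, where
$$
G_k=u_{k+1}-v_{k+1}-\tfrac12t_{k+1}(v_{k+1}-v_k).
$$

For $w>0$, let $V(w)$ be the positive root of $V+V^{q-1}=w$. The function $V$ is smooth, with $V(3)<3/2$ and $0<V(3/2)<1$. Since $\gamma(q-2)=1$, a positive right side $w$ in (4.3) gives $t_{k+1}^\gamma u_{k+1}=V(t_{k+1}^\gamma w)$.

Substitution and induction on $k$ give the following values, with errors $\mathcal O(1/t_k)$ that are uniform in $k$ and in large $t_1$.

| | $k=1$ | $k=2$ | $k=3$ | even $k\ge4$ | odd $k\ge5$ |
|---|---|---|---|---|---|
| $t_k^{1+\gamma}v_k$ | $0$ | $-6$ | $2$ | $-2$ | $2$ |
| $t_k^{1+\gamma}\bar v_k$ | $0$ | $-12$ | $10$ | $-6$ | $6$ |
| $t_k^{\gamma}u_{k+1}$ | $0$ | $V(3)$ | $0$ | $V(3/2)$ | $0$ |
| $t_k^{2+\gamma}\bar y_k$ | $5$ | $-7$ | $3$ | $-3$ | $3$ |
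| $t_k^{\gamma}G_k$ | $3$ | $V(3)-4$ | $2$ | $V(3/2)-2$ | $2$ |

For odd $k$ we have $u_{k+1}=0$ exactly. This follows from $u_1=0<\bar v_1$ when $k=1$, from $V(3)<10/4$ when $k=3$, and from $V(3/2)<6/4$ when $k\ge5$.

Consequently, for $k\ge3$ the pair $(\bar y_k,G_k)$ does not involve the exceptional value $y_1$. It has the form
$$
(\bar y_k,G_k)=\pm\big(\theta^{2+\gamma}R(\theta),\ \theta^\gamma S_\pm(\theta)\big),\qquad\theta=1/t_k, \tag{4.4}
$$
with the plus sign for odd $k$. Here $R$ and $S_\pm$ are smooth and positive near $0$, and they do not depend on $k$ or $t_1$.

For small $\theta$, both $\theta^{2+\gamma}R(\theta)$ and $\theta^\gamma S_\pm(\theta)$ increase with $\theta$. The ratio of the derivative of the second to that of the first is $\mathcal O(\theta^{-2})$. Since $2+\gamma=2/(1-\nu)$, the two curves in (4.4) form the graph of a continuous increasing function $\phi$ on $[\bar y_4,\bar y_3]$, with $\phi(0)=0$ and $\phi'(y)=\mathcal O(|y|^{\nu-1})$.

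By the table, for large $t_1$,
$$\bar y_2<\bar y_4<\bar y_3<\bar y_1,\qquad G_2<G_4<G_3<G_1.$$
Extend $\phi$ by line segments to $(\bar y_2,G_2)$ and $(\bar y_1,G_1)$, and by constants beyond. The extension is nondecreasing and $\nu$-Hölder. With $g_2(y)=\int_0^y\phi$, Algorithm 1 generates the prescribed trajectory, and $(0,0)$ is the saddle point.

Finally, $t_k^2x_k=\sum_{j=2}^kt_ju_j$. All $u_j$ are nonnegative, and $u_j\ge c_1t_j^{-\gamma}$ for odd $j\ge3$, with $c_1>0$. Hence $x_k\ge c_2k^{-\gamma}$ for $k\ge3$, with $c_2>0$. Therefore
$$\Delta_k(0,0)\ge f_1(x_k)\ge c\,k^{-q\gamma},\qquad q\gamma=1+2\gamma=p.\qquad∎$$

## 5. Conclusions

The Hölder exponent $1/5$ is the threshold for the non-ergodic $\mathcal O(1/k^2)$ rate in problem (1.1), and the smoothness of $g_2$ need not be known or estimated. The coefficients $t_k=\max\{4,k^2e^{-N/k}/N\}$ are optimal for all Hölder classes with $\nu<1$ at once. For every other sublinear modulus, they lose at most the square of an iterated logarithm.

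Two points remain unresolved. We have not shown that the factor $\log k$ in Theorem 1 actually occurs at $\nu=1/5$. We also do not know whether every fixed-coefficient method must lose an unbounded factor in the Lipschitz case, where a method that knows $L$ needs no logarithm in the exponent of Corollary 1(b).
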